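\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left({#1}\mid{#2}\right)}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\ad}{ad}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{defin}[teo]{Definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}
\title[The slowest Fuller Phenomenon]{The slowest Fuller Phenomenon at centered junctions of multiple input control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Oda and Tonelli extended to several inputs the classical obstruction to analytic junctions with singular arcs of even order. We ask how sparse the discontinuities of the control can be at such a junction.

Suppose that the control ranges over a box, that the problem order $q$ is even, that the strict generalized Legendre--Clebsch condition holds, and that at the junction the singular control is the center of the box. We prove that at least $(1-o(1))\log(1/\varepsilon)/\log\rho_q$ switchings occur at distance greater than $\varepsilon$ from the junction. The algebraic number $\rho_q$ depends neither on the number of inputs nor on their coupling, and $\rho_2=4.1301\ldots$ is the ratio in Fuller's scalar example. The bound is attained for every coupling matrix. In the linear-quadratic model, a trajectory whose rate is close enough to the bound ends as a single input trajectory.

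No such bound holds input by input: for each $m\geq5$ we construct an optimal junction of order two with $m$ nonsingular inputs, of which only four switch before the junction. The main theorem is also applied to controlled Hamiltonian systems.
\end{abstract}

\maketitle

In the example of Fuller \cite{F}, the time left before the singular arc is divided by $4.1301\ldots$ from one switching to the next. In 1971, McDanell and Powers \cite{MP} found a parity condition which explains why junctions of even order are not analytic. Kupka \cite{K} and Zelikin and Borisov \cite{ZB} later showed that the self-similar behavior of the example persists in large classes of single input problems.

In 2014, Oda and Tonelli \cite{OT} proved the parity condition for controls in a box. They applied it to a version of Fuller's example with coupled inputs and to a family of Hamiltonian systems, in both of which the singular control is zero. Zhu, Tr\'elat and Cerf \cite{ZTC} gave a related criterion for controls in a disk. These criteria do not count the switchings. Other results limit how wild the switching set can be. Lokutsievskiy \cite{L} proved that it is countable in nilpotent convex problems, and Boarotto, Chitour and Sigalotti \cite{BS,BCS} bounded its order of accumulation for generic systems. One cannot expect to count the switchings by listing the solutions, since Zelikin, Lokutsievskiy and Hildebrand \cite{ZLH} found chaotic ones already for controls in a triangle.

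This paper asks whether several coupled inputs can reach a singular arc with asymptotically fewer switchings than Fuller's single input needs. When the order is even, the strict generalized Legendre--Clebsch condition holds and the singular control is zero at the junction, they cannot, even if simultaneous switchings are counted only once (Theorem \ref{t:main}). The bound is sharp for every coupling, and it is rigid in the linear-quadratic model (Theorem \ref{t:sharp}). Coupling can, however, relieve all but four inputs from switching (Theorem \ref{t:four}). For other interior singular controls we obtain an explicit bound which is not claimed to be sharp. We know of no earlier lower bound for the switching rate that is uniform in the number of inputs and in their coupling.

The proof compares an extremal with a scalar perfect spline, in the spirit of Kolmogorov's comparison theorem \cite{Ko}. The obstacle is that a vector of switching functions need not vanish at a switching. We show that, when the arcs are long, its values at successive switchings decrease so fast toward the junction that they can be absorbed with no loss in the constant.

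\section{Introduction}
As in \cite{OT}, consider the problem
\begin{align*}
\mbox{minimize } & \int_0^{T_f} \Big(f_0(x)+\sum_{i=1}^m g_{0i}(x)u_i\Big)dt\\
\mbox{subject to } & \dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad |u_i(t)|\leq K(t),
\end{align*}
with given end points and measurable controls. We assume that the data are smooth in $x$ and that $K$ is continuous and positive. Adjoin the cost to the state, and keep the names $x,f,g_i$ for the enlarged objects.

Let $(x,p,u)$ be an extremal of Pontryagin's Maximum Principle and let $\phi_i=\langle p,g_i(x)\rangle$ be its switching functions. For almost every $t$, the vector $u(t)$ maximizes $\phi(t)^\intercal z$ over $z\in[-K(t),K(t)]^m$. Thus $u_i=K\sign\phi_i$ where $\phi_i\neq0$. The input $u_i$ is \emph{singular} on an interval if $\phi_i\equiv0$ there, and \emph{nonsingular} if $\phi_i\ne0$ almost everywhere there.

The problem has \emph{order} $q$ if the brackets $[g_j,\ad_f^lg_i]$ all vanish identically for $l\leq 2q-2$, but not for $l=2q-1$. Then $\phi^{(2q-1)}$ is Lipschitz and
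\begin{equation}\label{e:AB}
\phi^{(2q)}=A+Bu,\qquad A_i=\langle p,\ad_f^{2q}g_i\rangle,\quad B_{ij}=\langle p,[g_j,\ad_f^{2q-1}g_i]\rangle .
\end{equation}
The functions $A$ and $B$ are continuous along the extremal, and $B$ is symmetric by the Jacobi identity. The strict generalized Legendre--Clebsch condition (GLCS, see \cite{R}) requires $(-1)^qB$ to be negative definite.

Throughout the paper $q\geq 2$ is even and $N=2q$, so that $N=4$ or $N\geq8$. For a bounded function $z$ we write
\[
Iz(t)=\int_0^tN(t-\tau)^{N-1}z(\tau)\,d\tau .
\]

\section{Junctions, rates and chains}

\begin{defin}[Junction]
An instant $t_c$ is a junction if $\phi\equiv0$ on a one-sided neighborhood of $t_c$, while on a one-sided neighborhood on the other side the vector $\phi$ vanishes identically on no interval. If $B(t_c)$ is invertible, put
\[
u_s=-\frac{B(t_c)^{-1}A(t_c)}{K(t_c)},\qquad \theta=\max_i|u_{s,i}| .
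\]
The junction is centered if $\theta=0$, that is, if $A(t_c)=0$.
\end{defin}

Some of the inputs are allowed to be singular on the second side. From now on $t>0$ denotes the distance from $t_c$ on that side. Since $N$ is even, this does not change \eqref{e:AB}.

\begin{defin}[Switching rate]
A switching is an instant in no neighborhood of which $u$ agrees almost everywhere with a continuous function. If $\#(a,b)$ is the number of switchings in $(a,b)$, the switching rate of the junction is
\[
\nu=\lim_{b\to0}\,\liminf_{a\to0}\frac{\#(a,b)}{\log(1/a)}\in[0,\infty].
\]
\end{defin}

\begin{defin}[Fuller ratio]
The number $\rho=\rho_q$ is the reciprocal of the least positive root $\mu$ of
\[
\sum_{i=1}^N(-1)^{i-1}\binom Ni\frac{1-\mu^i}{1+\mu^i}=0 .
\]
\end{defin}

This is the equation for the symmetric self-similar solutions of the scalar Fuller problem, cf.\ \cite{ZB}. Lemma \ref{l:rho} shows that the root exists and that $\rho_2+\rho_2^{-1}=(3+\sqrt{33})/2$.

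The last definition describes the limits of an extremal under rescaling. Given a positive definite symmetric matrix $G$ and a vector $u_s$ with $\theta<1$, put
\begin{gather*}
\ip ab=a^\intercal Gb,\qquad \|a\|^2=\ip aa,\\
U=[-1,1]^m-u_s,\qquad h(\xi)=-\min_{z\in U}\ip\xi z,\\
V=\{v\in U:\ \mbox{for each $i$, either } |v_i+u_{s,i}|=1 \mbox{ or } (Gv)_i=0\}.
\end{gather*}
We have $h(\xi)>0$ for $\xi\neq0$. The set $V$ is finite, because the principal submatrices of $G$ are invertible.

\begin{defin}[Model extremal, chain]
A model extremal is a measurable map $u:(0,T)\to U$, $T\le\infty$, such that $w=Iu$ satisfies $\ip{w}{u}=-h(w)$ almost everywhere.

A chain for $u$ is a nondecreasing sequence of instants $t_j\in[0,T]$, indexed by consecutive integers, together with labels $v_j\in V\setminus\{0\}$ such that $u=v_j$ almost everywhere on $(t_j,t_{j+1})$. An alternating block consists of $N+1$ consecutive labels of the form $v,-v,v,\dots,v$.
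\end{defin}

These notions are invariant under dilations of time. If $t_j<t_{j+1}$, then $w$ is a nonzero polynomial on $[t_j,t_{j+1}]$, and $\ip{w(t)}{v_j}=-h(w(t))$ on this whole closed interval.

\section{The switching rate in multiple input control systems}

\begin{teo}\label{t:main}
Let $t_c$ be a junction of an extremal of a problem of even order $q$, with any number of inputs, and suppose that GLCS holds at $t_c$.
\begin{enumerate}
\item[(a)] If $\theta<1$, then $\nu\geq1/\log(1/\mu_\theta)$, where $\mu_\theta=1-\big(\frac{1+\theta}2\big)^{1/N}$.
\item[(b)] If the junction is centered, then $\nu\geq1/\log\rho_q$.
\item[(c)] There is $\delta>0$, depending only on $q$ and $B(t_c)$, with the following property. If the junction is centered and $\nu<1/\log\rho_q+\delta$, then there are switchings $t>0$ arbitrarily close to the junction at which all the $\phi_i$ vanish together.
\end{enumerate}
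\end{teo}

The theorem is deduced from the next statement, whose proof occupies Sections \ref{s:scalar} and \ref{s:compare}.

\begin{prop}\label{p:chain}
Let $t_0\leq\dots\leq t_n$ be a chain for a model extremal.
\begin{enumerate}
\item[(a)] One has $t_j\geq\mu_\theta t_{j+1}$ for $0\le j<n$.
\item[(b)] If $\theta=0$, then $t_n\leq3\rho^nt_0$.
\item[(c)] There is $n_0=n_0(q,G)\geq1$ such that, if $\theta=0$, $n=n_0$ and $t_n\geq\frac12\rho^nt_0>0$, then the chain contains an alternating block.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{t:main}]
We rescale at the junction, as is usual in this subject \cite{ZB,ZLH}. Dividing $u,K,\phi,A$ by $K(t_c)$, we may assume $K(t_c)=1$. With $G=-B(t_c)$, equation \eqref{e:AB} reads $\phi^{(N)}=-G(u-u_s)+o(1)$ as $t\to0$. The derivatives of $\phi$ of order less than $N$ vanish at $0$, so
\begin{equation}\label{e:asym}
N!\,\phi(t)=-G\,I(u-u_s)(t)+o(t^N).
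\end{equation}

The derivative of a Lipschitz function vanishes almost everywhere on the zero set of the function. Applying this $N$ times, we see that for almost every $t$ and each $i$, either $|u_i|=K$ or $(A+Bu)_i=0$. Hence, outside a null set, the distance from $u(t)-u_s$ to $V$ tends to zero with $t$. As $V$ is finite, on an interval close to $0$ without switchings the function $u-u_s$ stays close to a single point of $V$. Call this point the label of the interval. It is not zero, for otherwise $u$ would be interior to the box and $\phi$ would vanish on the interval.

Fix $n$, and let $0<t_0^k<\dots<t_n^k=\lambda_k\to0$, with no switching in any $(t_j^k,t_{j+1}^k)$. Along a subsequence, the labels of these intervals do not depend on $k$, the ratios $t_j^k/\lambda_k$ converge to numbers $t_j$, and $u(\lambda_k\cdot)-u_s$ converges weakly$^*$ to some $\bar u:(0,1)\to U$. By \eqref{e:asym}, $N!\lambda_k^{-N}\phi(\lambda_k\cdot)\to-G\,I\bar u$ uniformly. For each vertex $z$ of $U$ we can therefore pass to the limit in the inequality $\phi^\intercal(u-K(z+u_s))\geq0$, and we get $\ip{I\bar u}{\bar u-z}\leq0$. Thus $\bar u$ is a model extremal, and $t_0\leq\dots\leq t_n=1$ is a chain for it with the same labels.

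We may suppose $\nu<\infty$, so that in some interval $(0,b]$ the switchings can accumulate only at $0$. They do accumulate there, since otherwise the choice $n=1$, $t_0^k=\lambda_k/k$ would contradict Proposition \ref{p:chain}(a). List them as $\tau_1>\tau_2>\cdots$. For any $n\geq 1$ and $C>1$,
\[
\limsup_{k\to\infty}\frac{\tau_k}{\tau_{k+n}}\leq C\quad\Longrightarrow\quad\nu\geq\frac n{\log C}.
\]
By the preceding paragraph and Proposition \ref{p:chain}, the premise holds with $n=1$ and $C=1/\mu_\theta$. This proves (a). At a centered junction it holds for every $n$ with $C=3\rho^n$, and letting $n\to\infty$ proves (b).

If no alternating block occurs near $0$, the premise holds with $n=n_0$ and $C=\rho^{n_0}/2$. Put
\[
\delta=\frac{n_0}{\log(\rho^{n_0}/2)}-\frac1{\log\rho}>0 .
\]
Under the hypothesis of (c), alternating blocks must then occur arbitrarily near $0$. Consider a switching between labels $v$ and $-v$. If $|v_i|<1$, then $\phi_i\equiv0$ on both sides. If $|v_i|=1$, then $u_i$ changes sign while $\phi_iu_i\geq0$. In both cases $\phi_i$ vanishes at the switching.
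\end{proof}

\section{Revisiting the scalar Fuller solution}\label{s:scalar}

For $0<\mu<1$ let $\epsilon_\mu=(-1)^j$ on $(\mu^{j+1},\mu^j)$, $j\in\mathbb Z$, and put
\[
\gamma_l(\mu)=\int_0^1l(1-\tau)^{l-1}\epsilon_\mu(\tau)\,d\tau=\sum_{i=1}^l(-1)^{i-1}\binom li\frac{1-\mu^i}{1+\mu^i}.
\]
Note that $\gamma_l\leq1$, that $\gamma_l\to1$ as $\mu\to0$, and that $\gamma_1>0$.

\begin{lem}\label{l:rho}
The ratio $\rho$ exists and $\rho>N$. If $N=4$, then $\rho>4.1$. Moreover $\gamma_l(1/\rho)>0$ for $1\leq l<N$.
\end{lem}

\begin{proof}
For $N=4$ the first assertions follow from
\begin{equation}\label{e:g4}
\gamma_4(\mu)=\frac{(1-\mu)^5(1-3\mu-4\mu^2-3\mu^3+\mu^4)}{(1+\mu^2)(1+\mu^3)(1+\mu^4)} .
\end{equation}
For $N\geq8$ and $\mu=1/N$ we have
\[
\gamma_N(\mu)\leq1-2\big[(1-\mu^2)^N-(1-\mu)^N\big]<1-2\big(\tfrac78-e^{-1}\big)<0,
\]
so $\gamma_N$ has a zero in $(0,1/N)$.

Split the integral defining $\gamma_l$ at $\mu$ and use $\epsilon_\mu(\mu\tau)=-\epsilon_\mu(\tau)$. This gives
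\[
\frac{1+\mu^l}{(1-\mu)^l}\,\gamma_l=1-\sum_{i=1}^{l-1}\binom li\gamma_i\Big(\frac\mu{1-\mu}\Big)^i .
\]
At the least $\mu$ where one of $\gamma_1,\dots,\gamma_N$ vanishes, all of them are nonnegative. The right side is then strictly decreasing in $l\leq N$, so only $\gamma_N$ can vanish.
\end{proof}

From now on $\epsilon=\epsilon_{1/\rho}$, $\sigma=I\epsilon$ and
\[
L_j=(\rho-1)\rho^j,\qquad P_j(s)=\sum_{l=1}^{N-1}\binom Nl\gamma_l(1/\rho)\,\rho^{jl}s^{N-l}.
\]
Expanding the kernel of $I$, we find $\sigma(\rho^j)=0$ for all $j$ and
\[
(-1)^j\sigma(\rho^j+s)=P_j(s)-s^N,\qquad 0\leq s\leq L_j .
\]
Since $P_j(s)/s^N$ is strictly decreasing,
\begin{equation}\label{e:sign}
\sign\big(P_j(s)-s^N\big)=\sign(L_j-s)\qquad(s>0).
\end{equation}
Hence $\epsilon=-\sign\sigma$, and the zeros $\rho^j$ of $\sigma$ are simple.

We next follow the Taylor polynomial of a function from one instant to another. For polynomials in $s$, write $P\ll Q$ if each coefficient of $P$ is bounded in absolute value by the corresponding coefficient of $Q$. For $F=Iz$, with $z$ scalar, let
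\[
J_aF(s)=\int_0^aN(a+s-\tau)^{N-1}z(\tau)\,d\tau
\]
be the Taylor polynomial of degree $N-1$ of $F$ at $a$. For $\ell>0$ and $\deg P<N$ put
\[
\Lambda_\ell P(s)=P(\ell)(1+s/\ell)^{N-1}-P(\ell+s),\qquad S_\ell(s)=s(\ell+s)^{N-1}-s^N .
\]
The polynomials $\Lambda_\ell s^i=\ell^i[(1+s/\ell)^{N-1}-(1+s/\ell)^i]$ have nonnegative coefficients, so $\Lambda_\ell$ preserves $\ll$. Since $\Lambda_\ell s^{N-1}=0$, we also have, for $d>0$,
\begin{equation}\label{e:err}
\Lambda_\ell(s+d)^{N-1}\ll\big[(1+d/\ell)^{N-1}-1\big](s+\ell)^{N-1}.
\end{equation}

\begin{lem}\label{l:step}
Let $F=Iz$ with $|z|\leq H$, let $0\le a<b=a+\ell$, and suppose that $J_aF\ll Q$ with $\deg Q<N$. Then
\[
J_bF-F(b)(1+s/\ell)^{N-1}\ll\Lambda_\ell Q+HS_\ell .
\]
Moreover $P_{j+1}=\Lambda_{L_j}P_j+S_{L_j}$.
\end{lem}

\begin{proof}
We have $J_bF(s)=J_aF(\ell+s)+\int_0^\ell N(y+s)^{N-1}z(b-y)\,dy$. Subtract $(1+s/\ell)^{N-1}$ times the same identity at $s=0$. The polynomial to be estimated then equals
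\[
-\Lambda_\ell J_aF+\int_0^\ell N\big[(y+s)^{N-1}-(y+ys/\ell)^{N-1}\big]z(b-y)\,dy .
\]
The factor multiplying $z$ has nonnegative coefficients, and its integral is $S_\ell$. This proves the estimate. The same formula with $F=\sigma$, $a=\rho^j$ and $b=\rho^{j+1}$ gives the last assertion.
\end{proof}

\begin{lem}\label{l:mono}
If $(\rho-2)\rho^j\leq\ell\leq L_j$, then $\Lambda_\ell P_j+S_\ell\ll P_{j+1}$, with equality only for $\ell=L_j$.
\end{lem}

\begin{proof}
By scaling we may take $j=0$. The constant terms vanish. For $1\leq r<N$, the coefficient of $s^r$ on the left is
\[
C_r(\ell)=\binom{N-1}{r-1}\ell^{N-r}+\sum_{l=1}^{N-1}\binom Nl\gamma_l\left[\binom{N-1}r-\binom{N-l}r\right]\ell^{N-l-r}.
\]
It suffices to prove $C_r'>0$ for $\ell\geq N-2$. Only the terms with $l>N-r$ are decreasing, and for them $(l+r-N)/r\leq(l-1)/(N-1)$. Also $(N-r)\binom{N-1}{r-1}=r\binom{N-1}r$. With $x=1/(N-2)$ we obtain
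\[
\ell^{r+1-N}C_r'(\ell)\geq r\binom{N-1}r\left[1-\frac1{N-1}\sum_{l=1}^N(l-1)\binom Nlx^l\right].
\]
The last sum equals $1+x(1+x)^{N-1}\leq1+\frac12\cdot\frac{27}8<3\leq N-1$.
\end{proof}

\section{Comparison of a chain with the scalar solution}\label{s:compare}

\begin{proof}[Proof of Proposition \ref{p:chain}(a)]
If $z\in U$, then $-\frac{1-\theta}{1+\theta}z\in U$. Hence $\ip\xi z\leq\frac{1+\theta}{1-\theta}h(\xi)$ for every $\xi$. Suppose $t_j<t_{j+1}$, and take $t$ between them with $\xi=w(t)\neq0$. Since $\ip\xi u=-h(\xi)$ on $(t_j,t)$,
\[
0<\ip\xi{w(t)}\leq h(\xi)\left[\frac{1+\theta}{1-\theta}\big(t^N-(t-t_j)^N\big)-(t-t_j)^N\right].
\]
Thus $(1-t_j/t)^N<(1+\theta)/2$. Now let $t\to t_{j+1}$.
\end{proof}

In the rest of this section $\theta=0$, so that $|\ip\xi z|\leq h(\xi)$ for $z\in U$. By (a), if one instant of a chain is positive then all are, and we consider only such chains. The following lemma replaces the vanishing of a scalar switching function at the switchings.

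\begin{lem}\label{l:growth}
Let $a\leq b<c$ be consecutive instants of a chain, with $c\geq\rho(\rho-1)a$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $b\geq(\rho-1)a$ and $d=b-a$;
\item[(ii)] $c\geq\rho b$ and $d=b$.
\end{enumerate}
Then
\[
\frac{\ip{w(b)}{w(c)}}{(c-b+d)^{N-1}}\leq-\frac65\,\frac{\|w(b)\|^2}{d^{N-1}} .
\]
\end{lem}

\begin{proof}
Put $F(t)=\ip{w(b)}{w(t)}$ and $H=h(w(b))$. The function $\ip{w(b)}u$ is at most $H$, and it equals $-H$ on both $(a,b)$ and $(b,c)$. Therefore
\begin{equation}\label{e:two}
F(t)\leq H\big[t^N-2(t-a)^N\big],\qquad a\leq t\leq c .
\end{equation}

In case (i), let $\Gamma(x)=(1-x)^{1-N}-2(1-x)$ and $\Psi(x)=\Gamma(x)/x$. The function $\Psi$ is increasing on $(0,1)$, because $\Gamma$ is convex and $\Gamma(0)<0$. For $t>a$, inequality \eqref{e:two} says that $F(t)/(t-a)^{N-1}\leq Ha\,\Psi(a/t)$. So we need $\Psi(a/c)+\frac65\Psi(a/b)\leq0$. By monotonicity it is enough to check
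\[
\rho_*\,\Gamma\Big(\frac1{\rho_*(\rho_*-1)}\Big)+\frac65\,\Gamma\Big(\frac1{\rho_*-1}\Big)\leq0
\]
for some $\rho_*\in(2,\rho]$. If $N=4$, take $\rho_*=4.1$. The two values of $\Gamma$ are less than $-0.56$ and $1.87$, which suffices. If $N\geq8$, take $\rho_*=N$. The first value is at most $\frac N{N-1}-2+\frac2{N(N-1)}<-0.8$, by Bernoulli's inequality, and the second is less than $27/8$. This again suffices.

In case (ii), \eqref{e:two} gives $F(b)/b^{N-1}\leq Hb$ and, by Bernoulli's inequality,
\[
\frac{F(c)}{c^{N-1}}\leq-Hc\Big(1-\frac{2N}{\rho(\rho-1)}\Big)\leq-Hb\Big(\rho-\frac{2N}{\rho-1}\Big)\leq-\frac43Hb .\qedhere
\]
\end{proof}

Write $\ell_j=t_{j+1}-t_j$. The main step is that an arc cannot be the first to exceed the corresponding arc of the scalar solution.

\begin{lem}\label{l:key}
Consider a chain indexed either by all the integers $j\leq k+1$, or by $0\leq j\leq k+1$ with $k\geq1$ and $t_1\leq L_0$. Suppose that
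\[
t_j\leq\rho^j\quad(j\leq k),\qquad \ell_j\leq L_j\quad(j<k),\qquad\ell_k\geq L_k .
\]
Then $\ell_k=L_k$, $\ell_{k-1}=L_{k-1}$ and $w(t_{k+1})=0$.
\end{lem}

\begin{proof}
\emph{Step 1: the long arcs.} Let $i\leq k$ be the largest index with $t_i\leq L_{i-1}$, and put $i=-\infty$ if there is none. In a finite chain $i\geq1$. For $i\leq j\leq k$ we have $t_{j+1}>L_j$, and hence $\ell_j>(\rho-2)\rho^j$. Define $d_j=\ell_{j-1}$ for $i<j\leq k+1$, and $d_i=t_i$ if $i$ is finite. Put
\[
\omega_j=\frac{\|w(t_j)\|}{d_j^{N-1}},\qquad\beta_j=\Big(1+\frac{d_j}{d_{j+1}}\Big)^{N-1}.
\]
For $i\leq j\leq k$ we have $d_j\leq L_{j-1}$, so
\[
\frac{d_j}{d_{j+1}}\leq\frac{\rho-1}{\rho(\rho-2)}\leq\frac{N-1}{N(N-2)} .
\]
Thus $\beta_j\leq(11/8)^3$ if $N=4$, and $\beta_j\leq\exp(49/48)$ if $N\geq8$. In both cases $\beta_j\leq14/5$.

Lemma \ref{l:growth} applies to $t_{j-1},t_j,t_{j+1}$ with $d=d_j$. Indeed, $t_{j+1}>L_j\geq\rho(\rho-1)t_{j-1}$. If $j>i$, then $t_j>L_{j-1}\geq(\rho-1)t_{j-1}$, which is case (i). If $j=i$, then $t_{i+1}>L_i\geq\rho t_i$, which is case (ii). With the Cauchy--Schwarz inequality we get, for $i\leq j\leq k$,
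\begin{equation}\label{e:growth}
\ip{w(t_j)}{w(t_{j+1})}\leq0,\qquad\beta_j\omega_j\leq\tfrac56\,\omega_{j+1},\qquad(\beta_j-1)\omega_j\leq\tfrac{15}{28}\,\omega_{j+1}.
\end{equation}
The third inequality follows from the second, since $1-1/\beta_j\leq9/14$.

\emph{Step 2: a scalar projection.} On the last arc $w$ is a nonzero polynomial, so $w(t)/\|w(t)\|$ has a limit $\xi$ as $t\uparrow t_{k+1}$. Put $F=\ip\xi w$ and $H=h(\xi)>0$. Then $F=Iz$ with $|z|\leq H$, and $z=-H$ on $(t_k,t_{k+1})$. Also $F(t_{k+1})=\|w(t_{k+1})\|$. We have $F(t_k)\leq0$: this follows from the first inequality of \eqref{e:growth} if $w(t_{k+1})\neq0$, and from the second if $w(t_{k+1})=0$.

For $i\leq j\leq k$ let
\[
R_j=J_{t_j}F-F(t_j)(1+s/d_j)^{N-1},
\]
and let $\kappa_j\geq0$ be the least number with $R_j\ll HP_j+\kappa_j(s+d_j)^{N-1}$. Then
\[
J_{t_j}F\ll HP_j+(\kappa_j+\omega_j)(s+d_j)^{N-1}.
\]
For $i\le j<k$, Lemma \ref{l:step} and \eqref{e:err} give
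\begin{equation}\label{e:R}
R_{j+1}\ll H(\Lambda_{\ell_j}P_j+S_{\ell_j})+(\beta_j-1)(\kappa_j+\omega_j)(s+d_{j+1})^{N-1}.
\end{equation}
By Lemma \ref{l:mono}, $\kappa_{j+1}\leq(\beta_j-1)(\kappa_j+\omega_j)$. Together with \eqref{e:growth} this yields
\begin{equation}\label{e:kappa}
\kappa_{j+1}-\tfrac{15}{13}\omega_{j+1}\leq(\beta_j-1)\big(\kappa_j-\tfrac{15}{13}\omega_j\big).
\end{equation}

We claim that $\kappa_j\leq\frac{15}{13}\omega_j$ for $i\leq j\leq k$. If $i$ is finite, Lemma \ref{l:step} with $a=0$ gives $R_i\ll HS_{t_i}\ll HS_{L_{i-1}}\ll HP_i$. So $\kappa_i=0$, and the claim follows from \eqref{e:kappa}. If $i=-\infty$, then $t_j$ and $d_j$ are comparable to $\rho^j$, and the coefficient of $s^r$ in $R_j$ is $O(\rho^{j(N-r)})$. Hence $\kappa_j=O(\rho^j)$ as $j\to-\infty$. Since $0\le\beta_j-1\leq9/5<\rho$, the claim follows by iterating \eqref{e:kappa} from an index tending to $-\infty$.

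\emph{Step 3: the last arc.} Let $Q=\Lambda_{\ell_{k-1}}P_{k-1}+S_{\ell_{k-1}}$ if $i<k$, and $Q=S_{t_k}$ if $i=k$. By Lemmas \ref{l:step} and \ref{l:mono}, $Q\ll P_k$, and $Q=P_k$ only if $i<k$ and $\ell_{k-1}=L_{k-1}$. We have
\[
R_k\ll HQ+\tfrac{15}{13}\omega_k(s+d_k)^{N-1}.
\]
For $i=k$ this was just shown, and for $i<k$ it follows from \eqref{e:R}, the claim and \eqref{e:growth}. Since $F(t_k)\leq0$,
\begin{align*}
\|w(t_{k+1})\|=J_{t_k}F(\ell_k)-H\ell_k^N&\leq H\big(Q(\ell_k)-\ell_k^N\big)+\tfrac{15}{13}\beta_k\omega_k\ell_k^{N-1}\\
&\leq H\big(Q(\ell_k)-\ell_k^N\big)+\tfrac{25}{26}\|w(t_{k+1})\| .
\end{align*}
Using \eqref{e:sign} we arrive at
\[
0\leq\tfrac1{26}\|w(t_{k+1})\|\leq H\big(Q(\ell_k)-\ell_k^N\big)\leq H\big(P_k(\ell_k)-\ell_k^N\big)\leq0 .
\]
All these are equalities. Hence $w(t_{k+1})=0$, $Q=P_k$ and $\ell_k=L_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:chain}(b)]
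Rescale time so that $\max\{t_0,t_1/L_0\}=1$. By (a), $t_1\leq t_0/(1-2^{-1/N})\leq2Nt_0$. Therefore $t_0\geq\min\{1,L_0/(2N)\}>1/3$. We have $t_0\le1$ and $\ell_0\leq t_1\leq L_0$. By induction, Lemma \ref{l:key} gives $\ell_j\leq L_j$ and $t_{j+1}\leq\rho^{j+1}$ for all $j<n$. Thus $t_n\leq\rho^n\leq3\rho^nt_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:chain}(c)]
Suppose that for every $n$ there is a chain with $t_n\geq\frac12\rho^nt_0>0$ and without alternating blocks. For $i\le j$, apply (b) to the three pieces into which $t_i$ and $t_j$ cut the chain. This gives
\begin{equation}\label{e:comp}
\tfrac1{18}\rho^{j-i}\leq t_j/t_i\leq3\rho^{j-i}.
\end{equation}
Renumber and rescale each chain so that its middle instant is $t_0=1$. Along a diagonal subsequence each instant converges and each label is eventually constant, so the controls converge almost everywhere. The limit is a model extremal on $(0,\infty)$, with a chain indexed by $\mathbb Z$ which satisfies \eqref{e:comp} and has no alternating block.

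For this chain $C=\sup_j\ell_j/L_j$ is finite and positive. Choose indices $j_k$ along which $\ell_j/L_j$ tends to $C$, replace $t_j$ by $t_{j+j_k}/(C\rho^{j_k})$, and pass to the limit again. We may now assume that $\ell_j\leq L_j$ for all $j$, hence $t_j\leq\rho^j$, and that $\ell_0=L_0$. Lemma \ref{l:key}, applied with $k=0,-1,-2,\dots$, gives $t_j=\rho^j$ and $w(\rho^j)=0$ for all $j\leq1$.

Let $F=Iz$ be a coordinate of $w$. For $j\leq0$ put
\[
Z_j(s)=(-1)^j\rho^{-jN}J_{\rho^j}F(\rho^js).
\]
This is a bounded sequence in the span of $s,\dots,s^{N-1}$. Since $F(\rho^{j+1})=0$, the value of $z$ on $(\rho^j,\rho^{j+1})$ is $z_j=-J_{\rho^j}F(L_j)/L_j^N$. Moreover
\[
J_{\rho^{j+1}}F(s)=J_{\rho^j}F(L_j+s)+z_j\big[(L_j+s)^N-s^N\big].
\]
Consequently $Z_{j+1}=\mathcal MZ_j$, where
\[
\mathcal Ms^l=\sum_{r=1}^{N-1}\left[\binom Nr-\binom lr\right]L_0^{l-r}\rho^{r-N}s^r,\qquad 1\le l<N.
\]
The matrix $\mathcal M$ has positive entries. The same computation for $\sigma$ shows that it fixes the positive vector $P_0$. By the Perron--Frobenius theorem, $1$ is a simple eigenvalue and the other eigenvalues have modulus less than $1$. An orbit which is bounded as $j\to-\infty$ is therefore constant. Hence $z_{j+1}=-z_j$ for $j<0$ in every coordinate. The labels alternate, which is a contradiction.
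\end{proof}

\section{Fuller's example with coupled inputs}

For a positive definite symmetric $m\times m$ matrix $G$, consider the problem
\begin{equation}\label{e:LQ}
\mbox{minimize }\int_0^{T_f}\frac{y^\intercal Gy}2\,dt\quad\mbox{subject to}\quad y^{(q)}=u,\quad|u_i|\leq1,
\end{equation}
where a nonzero state $(y,\dots,y^{(q-1)})$ is steered to the origin in free time. The example of \cite{OT} is $\dot x=M_1v$, $\dot v=M_2u$ with running cost $x^\intercal x/2$, where $M_1$ and $M_2$ are symmetric, $M_1$ is positive definite and $M_2$ is invertible. It is the case $q=2$, with $x=M_1M_2y$ and $G=M_2M_1^2M_2$. Every $G$ arises in this way.

An optimal trajectory remains optimal if we stop it at its first arrival and then let it rest at the origin. During the rest the control is interior, so the adjoint vector of the state vanishes and the multiplier of the cost does not. After normalization $\phi^{(q)}=-Gy$, whence $\phi^{(N)}=-Gu$. The first arrival is thus a centered junction with $B=-G$. Read backward from it, the control is a model extremal, and $N!\,\phi=-Gw$.

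Conversely, let $u$ be a model extremal on a bounded interval $(0,T)$, with $u_s=0$. Extend it by zero to $t<0$ and put $y=w^{(q)}/N!$. If $(\tilde y,\tilde u)$ is a competitor with the same state at $T$, also extended by zero, then $q$ integrations by parts give
\[
N!\int_{-\infty}^T\ip y{\tilde y-y}\,dt=\int_{-\infty}^T\ip w{\tilde u-u}\,dt\geq0 .
\]
By convexity, $y$ is optimal when traversed toward $t=0$.

\begin{teo}\label{t:sharp}
Let $q$ be even and $G$ positive definite, and let $\delta$ be the number constructed in the proof of Theorem \ref{t:main}.
\begin{enumerate}
\item[(a)] The least switching rate among the optimal trajectories of \eqref{e:LQ} is exactly $1/\log\rho_q$.
\item[(b)] If an optimal trajectory has $\nu<1/\log\rho_q+\delta$, then there is a vector $v$ such that $y\in\R v$ and $u\in\{v,-v\}$ on some interval $0<t<b$.
\end{enumerate}
\end{teo}

\begin{proof}
For (a) we embed the scalar problem along a line, as is done for triangles in \cite{ZLH}. Let $(G^{-1})_{jj}$ be a largest diagonal entry of $G^{-1}$, and put $v=G^{-1}e_j/(G^{-1})_{jj}$. Then $v_j=1$ and $|v_i|\leq1$ for all $i$. Also $\ip vz$ is a positive multiple of $z_j$, so $h(v)=\|v\|^2$. Since $\epsilon=-\sign\sigma$, the control $u=\epsilon v$ is a model extremal. Its switchings are the instants $\rho^k$, so it attains the bound of Theorem \ref{t:main}(b).

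In (b), the proof of Theorem \ref{t:main} provides an alternating block. In this problem the control takes its values in $V$, so it equals $v$ and $-v$ alternately on the $N+1$ arcs of the block. At each of the $N$ inner switchings $\ip wv=\ip w{-v}=-h(w)$, and so $w=0$.

Let $\pi$ be the projection onto $\R v$ which is orthogonal for $G$, and let $w^\perp=w-\pi w$. On the block $w^\perp$ is a single polynomial of degree less than $N$ with $N$ zeros, so it vanishes there. The condition $\ip wu=-h(w)$ then gives $h(v)=\|v\|^2$. It follows that $\pi(U)\subset[-v,v]\subset U$. For $b$ inside the block,
\[
\int_0^b\|(w^\perp)^{(q)}\|^2dt=N!\int_0^b\ip{w^\perp}{u-\pi u}dt=N!\int_0^b\ip w{u-\pi u}dt\leq0 .
\]
Thus $w^\perp=0$ and $u\in[-v,v]$ on $(0,b)$. Near $0$ we have $w\neq0$ almost everywhere, and the condition $\ip wu=-h(w)$ forces $u=\pm v$.
\end{proof}

If $G$ is diagonal, Theorem \ref{t:main} applies separately to each input that is nonsingular up to the junction. The numbers of switchings of $m$ such inputs then add up, asymptotically, to at least $m$ times the scalar bound. With coupling this is no longer true.

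\begin{teo}\label{t:four}
Let $q=2$ and $m\geq5$. There are a positive definite matrix $G$ and an optimal trajectory of \eqref{e:LQ} on which, before the junction, all inputs are nonsingular and $u_5\equiv\dots\equiv u_m\equiv1$. The other four inputs switch one at a time, and $\nu<3$.
\end{teo}

\begin{proof}
Take $r>2$ near $\sqrt\rho$ and a small $\eta>0$. Let $\chi$ be the indicator function of the union of the intervals $(r^{2j},(1+\eta)r^{2j})$, $j\in\mathbb Z$. Let $\zeta=-(1-\chi)\epsilon_{1/r^2}$. Define a control with values in $\{-1,1\}^m$ by
\begin{gather*}
u_1=\zeta-\chi,\qquad u_2=-\zeta-\chi,\\
u_3(t)=u_1(t/r),\qquad u_4(t)=u_2(t/r),\qquad u_i=1\quad(i\geq5).
\end{gather*}
Its inputs switch one at a time, and its rate is $2/\log r<3$. For $\alpha>0$ and $a=2\eta^2/(m-4)$, define a positive definite matrix $G$ by
\begin{multline*}
2y^\intercal Gy=(y_1-y_2)^2+(y_3-y_4)^2+\alpha(y_1+y_2-y_3-y_4)^2\\
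+\Big(y_1+y_2+y_3+y_4+a\sum_{i\geq5}y_i\Big)^2+2a\eta^2\sum_{i\geq5}y_i^2 .
\end{multline*}
It suffices to choose $\eta,r,\alpha$ so that $\psi=-G\,Iu$ satisfies $u_i=\sign\psi_i$ almost everywhere for each $i$.

Put $Z=I\zeta$, $X=\eta^{-1}I\chi$, $X^*(t)=r^4X(t/r)$ and
\[
Y=\alpha(X-X^*)+X+X^*-\eta t^4 .
\]
Then
\[
\psi_1=-Z+\eta Y,\qquad\psi_2=Z+\eta Y,\qquad\psi_i=a\eta(X+X^*-2\eta t^4)\quad(i\geq5).
\]
From $Z(r^2t)=-r^8Z(t)$ and $X(r^2t)=r^8X(t)$ we get
\begin{equation}\label{e:sym}
\begin{gathered}
\psi_1(r^2t)=r^8\psi_2(t),\qquad\psi_2(r^2t)=r^8\psi_1(t),\\
\psi_3(t)=r^4\psi_1(t/r),\qquad\psi_4(t)=r^4\psi_2(t/r).
\end{gathered}
\end{equation}
We impose $\psi_2(1)=\psi_1(1+\eta)=0$, that is,
\begin{equation}\label{e:sys}
Z(1)+\eta Y(1)=0,\qquad\frac{Z(1+\eta)-Z(1)}\eta=Y(1)+Y(1+\eta).
\end{equation}

As $\eta\to0$ we have $Z\to-I\epsilon_{1/r^2}$ and $X(t)\to4\sum_jr^{2j}(t-r^{2j})_+^3$. The convergence is in $C^1$ on compact intervals, uniformly for $r$ near $\sqrt\rho$. So the left side of the second equation tends to $-4\gamma_3(r^{-2})<0$. With $x=1/r<1/2$, the value $(X-X^*)(1)$ tends to
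\[
4\sum_{j\geq1}(-1)^jx^j(1-x^j)^3=-\frac{4x(1-x)^3(1-x-x^2-x^3+x^4)}{(1+x^2)(1+x^3)(1+x^4)}<0,
\]
whereas $(X+X^*)(1)$ has a positive limit. The second equation of \eqref{e:sys} is affine in $\alpha$. For small $\eta$ it therefore has a positive solution $\alpha(r,\eta)$, which is continuous in $r$ and bounded. With this choice, the left side of the first equation tends uniformly to $-\gamma_4(r^{-2})$. By \eqref{e:g4} this changes sign at $r=\sqrt\rho$. The intermediate value theorem gives solutions of \eqref{e:sys} with $r\to\sqrt\rho$ as $\eta\to0$.

For these solutions $\psi_1\to\sigma$ in $C^1$ on compact intervals. The zeros $1$ and $\rho$ of $\sigma$ are simple, and $\sigma>0$ between them. So for small $\eta$ the function $\psi_1$ has exactly two zeros in $[r^{-1},r^3]$, is positive between them and is negative elsewhere in this interval. By \eqref{e:sym} and \eqref{e:sys} these zeros are $1+\eta$ and $r^2$. Hence $u_1=\sign\psi_1$ on this interval, and \eqref{e:sym} gives $u_i=\sign\psi_i$ on $(0,\infty)$ for $i\leq4$. Finally, $X(t)/t^4$ is invariant under $t\mapsto r^2t$ and has a positive lower bound independent of the small parameter $\eta$. So $\psi_i>0$ for $i\geq5$.
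\end{proof}

\section{The switching rate in Hamiltonian systems}

We end with the mechanical systems of \cite{OT}:
\[
\mbox{minimize }\int_0^{T_f}c(x)\,dt\quad\mbox{subject to}\quad\dot x=Tv,\quad\dot v=P(x)+Mu,\quad|u_i|\leq1,
\]
where $x,v,u\in\R^m$ and a nonzero state is steered to the origin in free time. The matrices $T$ and $M$ are symmetric, $T$ is positive definite and $M$ is invertible. The force $P$ is smooth and $P(0)=0$. The cost $c$ is smooth, vanishes at $0$, is positive elsewhere, and has a positive definite Hessian at $0$.

\begin{cor}\label{c:ham}
At its first arrival at the origin, every optimal trajectory of such a system has switching rate
\[
\nu\geq1/\log\rho_2=0.705\ldots
\]
This constant is the best possible for every $m$.
\end{cor}

\begin{proof}
Let the trajectory rest at the origin after its first arrival. It remains optimal. The adjoint equations are
\[
\dot p_1=\lambda\nabla c(x)-DP(x)^\intercal p_2,\qquad\dot p_2=-Tp_1,
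\]
and $\phi=Mp_2$. During the rest the control is interior, so $p_2=p_1=0$ and we may take $\lambda=1$. The control first appears in the fourth derivative of $\phi$, with
\[
B=-MT\,D_x^2\big(c(x)-p_2^\intercal P(x)\big)\,TM .
\]
This matrix is negative definite at the arrival. There $A=0$, since $\phi^{(4)}=0$ and $u=0$ during the rest.

If $\phi$ vanished on an earlier interval, then $p_1=p_2=0$ there. The Hamiltonian of the Maximum Principle is identically zero, so $c(x)=0$ and $x=v=0$ on that interval. This is impossible before the first arrival. Thus the arrival is a centered junction, and Theorem \ref{t:main}(b) applies. The family contains \eqref{e:LQ} with $q=2$, so Theorem \ref{t:sharp} shows that the constant cannot be improved.
\end{proof}

\begin{remark}
It is observed in \cite{OT} that the problem order may cease to be even when $T$ and $M$ depend on $x$. Consider smooth dynamics $\dot x=T(x)v$, $\dot v=P(x,v)+M(x)u$ with $P(0,0)=0$, and with $T(0)$, $M(0)$ and $c$ as above. The bound of Corollary \ref{c:ham} still holds for optimal trajectories on which $|u_i|=1$ almost everywhere before the arrival, for all $i$.

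Indeed, $v=O(t)$ and $x=O(t^2)$, and Gronwall's inequality gives $p_1=O(t^3)$ and $p_2=O(t^4)$. Integrating the equations for $v,x,p_1,p_2$ in turn yields \eqref{e:asym}, with $u_s=0$ and with $G=MT(D^2c)TM$ evaluated at the origin. The only other use of \eqref{e:AB} in the proof of Theorem \ref{t:main}(b) was to define the labels, which are now vertices of the box.
\end{remark}

\begin{remark}
For $0<\theta<1$ we have not determined the least possible rate. Theorem \ref{t:main}(a) bounds it below in terms of $q$ and $\theta$ alone. We do not know whether a single input is the slowest case there as well.
\end{remark}

\begin{thebibliography}{99}
\bibitem{BCS} F. Boarotto, Y. Chitour and M. Sigalotti, \emph{Fuller singularities for generic control-affine systems with an even number of controls}, arXiv:1909.01061.
\bibitem{BS} F. Boarotto and M. Sigalotti, \emph{Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 36 (2019), 327--346.
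\bibitem{F} A. T. Fuller, \emph{Study of an optimum non-linear control system}, J. Electronics and Control 15 (1963), 63--71.
\bibitem{Ko} A. N. Kolmogorov, \emph{On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval}, Amer. Math. Soc. Translation no.~4, 1949.
\bibitem{K} I. A. K. Kupka, \emph{The ubiquity of Fuller's phenomenon}, in: Nonlinear Controllability and Optimal Control, Dekker, New York, 1990, 313--350.
\bibitem{L} L. V. Lokutsievskiy, \emph{On an optimal flow in a class of nilpotent convex problems}, Trudy Mat. Inst. Steklova 291 (2015), 157--181.
\bibitem{MP} J. P. McDanell and W. F. Powers, \emph{Necessary conditions for joining optimal singular and nonsingular subarcs}, SIAM J. Control 9 (1971), 161--173.
\bibitem{OT} E. Oda and P. A. Tonelli, \emph{Fuller Phenomenon in multiple input control systems}, arXiv:1403.4312.
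\bibitem{R} H. M. Robbins, \emph{A generalized Legendre--Clebsch condition for the singular cases of optimal control}, IBM J. Res. Develop. 11 (1967), 361--372.
\bibitem{ZB} M. I. Zelikin and V. F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, Boston, 1994.
\bibitem{ZLH} M. I. Zelikin, L. V. Lokutsievskiy and R. Hildebrand, \emph{Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side}, arXiv:1506.02320.
\bibitem{ZTC} J. Zhu, E. Tr\'elat and M. Cerf, \emph{Minimum time control of the rocket attitude reorientation associated with orbit dynamics}, arXiv:1507.00172.
\end{thebibliography}

\end{document}
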